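# ON THE COST OF APPROXIMATE FIXED POINTS FOR ALL CONVEX COMBINATIONS OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

Hierarchical fixed-point problems are approached along the curve of fixed points of $tQ+(1-t)P$, where $P$ and $Q$ are nonexpansive mappings in a Hilbert space. We determine how many evaluations it takes to compute this entire curve with residual $\varepsilon$. If each convex combination has a fixed point in the unit ball, the worst-case number is of order $\varepsilon^{-3/2}$. Under the same assumption, it is $\varepsilon^{-2}\log(1/\varepsilon)$ for three mappings, up to a power of $\log\log(1/\varepsilon)$, and $\varepsilon^{-k}$ for a fixed number $k+1\ge4$ of mappings. The upper bounds are achieved in every dimension by a deterministic viscosity method. The lower bounds hold in sufficiently large dimension for all methods, including randomized ones.

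## 1. Introduction

A classical way to select a fixed point of a nonexpansive mapping is to mix the mapping with a second one and let the weight of the second one vanish. Let $P,Q$ be nonexpansive self-mappings of a closed convex subset $C$ of a real Hilbert space $\mathcal H$. Moudafi and Maingé [10] applied this idea to the hierarchical problem

$$\text{find }\tilde x\in\operatorname{Fix}P\quad\text{such that }\langle \tilde x-Q\tilde x,\,x-\tilde x\rangle\ge0\quad\forall x\in\operatorname{Fix}P. \tag{1.1}$$

They studied the approximating curve and its viscosity regularization in the sense of [9],

$$x_t=tQx_t+(1-t)Px_t,\qquad x_{t,s}=sf(x_{t,s})+(1-s)\big(tQx_{t,s}+(1-t)Px_{t,s}\big), \tag{1.2}$$

where $f$ is a contraction, and they left the related iterative schemes for later study. Subsequent work [2, 7, 16] concerns the limit as the parameters vanish. However, the weight that suitably balances $P$ against $Q$ is rarely known beforehand, so the whole curve is of interest. We ask what it costs to compute it, and we allow any number of mappings.

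Let $k\ge1$, let $P_0,\dots,P_k:C\to C$ be nonexpansive, and set $P_w=\sum_iw_iP_i$ for $w$ in the simplex $\Delta_k=\{w\in\mathbb R_+^{k+1}:\sum_iw_i=1\}$. As in [10], we need bounded fixed points. After a translation and a dilation, our assumption is

$$0\in C,\qquad\text{each }P_w\ (w\in\Delta_k)\text{ has a fixed point of norm at most }1. \tag{1.3}$$

The fixed points exist, for instance, when $C$ lies in the unit ball. The problem is to

$$\text{find }x:\Delta_k\to C\quad\text{such that }\|x(w)-P_wx(w)\|\le\varepsilon\quad\forall w\in\Delta_k. \tag{1.4}$$

A *query* at $x\in C$ returns $P_0x,\dots,P_kx$. A *method* chooses each query, and finally its output, as a measurable function of the previous answers and possibly of a random seed. Only queries are counted.

For a single mapping, Halpern's iteration needs $O(1/\varepsilon)$ queries [4, 14], and this is optimal for deterministic methods [13]. Running it on a grid of weights solves (1.4) with $O(\varepsilon^{-k-1})$ queries. We know of no better published bound under (1.3). The closest results concern solution paths in convex optimization. Ndiaye et al. [11] count the subproblems to be solved. Liu and Grigas [5] count evaluations for the criterion (1.4), but use strong convexity and Hessians. Dong, Grigas and Gupta [3] allow several parameters under strong convexity, and obtain rates when the path is regular. No such regularity is available here.

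We show in Theorem 2.10 that, for fixed $k$, the dimension-free complexity of (1.4) has the order of

$$\Gamma_k(\varepsilon)=\begin{cases}\varepsilon^{-3/2},&k=1,\\ \varepsilon^{-2}\log(1/\varepsilon),&k=2,\\ \varepsilon^{-k},&k\ge3,\end{cases} \tag{1.5}$$

except that our upper bound for $k=2$ has an additional factor $(\log\log(1/\varepsilon))^5$. Thus, with four or more mappings, a point of an $\varepsilon$-grid of weights costs a bounded number of queries on average, although it may cost $1/\varepsilon$ on its own. The three cases reflect recurrence and transience: $\varepsilon^k\Gamma_k(\varepsilon)$ has the order of the expected number of visits to the origin of a simple random walk on $\mathbb Z^k$ in $1/\varepsilon$ steps.

The proofs draw on several known ideas. Lemma 2.2 is an acute-angle inequality of the kind used for sums of monotone operators [1]. Lemma 2.4 uses Morozov's discrepancy principle [8]. Lemma 2.5 is the Cholesky decomposition behind operator-adapted multilevel bases [12]. The lower bound combines shift-like mappings, as in [13], with random rotations, as in [15].

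Throughout, $a\lesssim b$ means that $a\le\kappa b$ with a constant $\kappa$ depending only on $k$. We recall that if $T$ is $\alpha$-Lipschitz and $A=I-T$, then

$$2\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2+(1-\alpha^2)\|x-y\|^2. \tag{1.6}$$

We also recall some facts on a finite connected graph with edge weights $c_{uv}>0$, see [6, Chapter 2]. For scalar or $\mathcal H$-valued functions on the vertices, put

$$\mathcal E(f,g)=\sum_{\text{edges }uv}c_{uv}\langle f_u-f_v,g_u-g_v\rangle,\qquad\mathcal E(f)=\mathcal E(f,f). \tag{1.7}$$

Among the functions that agree with $f$ on a nonempty set $S$, exactly one minimizes $\mathcal E$. This is the *harmonic extension* $\operatorname{ext}_Sf$. It is characterized by being $\mathcal E$-orthogonal to every function vanishing on $S$. Its value at $v$ is the mean of $f$ at the first point of $S$ reached by the random walk that starts at $v$ and chooses edges in proportion to their weights. In particular, it is a convex combination of the values of $f$ on $S$.

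## 2. Complexity of approximating curves

**2.1. An energy inequality for the viscosity approximation.** Assume (1.3). Given $s\in(0,1)$, define

$$A_i=I-(1-s)P_i,\qquad A_w=\sum_iw_iA_i=I-(1-s)P_w. \tag{2.1}$$

For $k=1$, $P_0=P$, $P_1=Q$ and $w=(1-t,t)$, the zero of $A_w$ is the point $x_{t,s}$ of (1.2) with $f\equiv0$.

**Lemma 2.1.** *If $\|A_wx\|\le s$, then $\|x\|\le3$, $\|P_ix\|\le5$ for all $i$, and*

$$\|x-P_{w'}x\|\le6s+5\sum_i|w_i-w_i'|\quad\forall w'\in\Delta_k. \tag{2.2}$$

*Proof.* Take $p\in\operatorname{Fix}P_w$ with $\|p\|\le1$. Then $A_wp=sp$, so $s\|x-p\|\le\|A_wx-A_wp\|\le2s$. Hence $\|x\|\le3$. Comparison with a fixed point of $P_i$ gives $\|P_ix\|\le\|x\|+2$. Finally, $x-P_wx=A_wx-sP_wx$, which yields (2.2). □

To avoid the boundary of the simplex, we parametrize it by the torus $\mathbb T^k=(\mathbb R/\mathbb Z)^k$. Spherical coordinates with angles $2\pi\theta_1,\dots,2\pi\theta_k$ give a smooth mapping $\omega$ of $\mathbb T^k$ onto the unit sphere of $\mathbb R^{k+1}$. The weights $w_i(\theta)=\omega_i(\theta)^2$ then cover $\Delta_k$. We write $A_\theta$ for $A_{w(\theta)}$.

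A *cycle of step* $h=2^{-j}$, $j\ge2$, is the graph that joins consecutive points of $\{\theta+lhe:l\in\mathbb Z\}\subset\mathbb T^k$ by edges of weight one, where $e$ is a coordinate vector. A *network* is a finite positive combination of cycles, and we identify it with its form (1.7). Its *mass* $M$ is the same combination of their steps. Since a cycle has $1/h$ edges, every function that is $L$-Lipschitz in each coordinate direction satisfies $\mathcal E(f)\le L^2M$.

**Lemma 2.2.** *Let $\mathcal E$ be a network of mass $M$. At each vertex $v$, let $x_v\in C$ and $r_v=A_vx_v$, and assume that $\|r_v\|\le s$. Then*

$$\frac s2\,\mathcal E(x)-\mathcal E(r,x)\lesssim M. \tag{2.3}$$

*Proof.* It suffices to treat one cycle of step $h$. Consider an edge, with values $(w,x,r)$ and $(w',x',r')$ at its ends. Put

$$\bar w_i=\tfrac12(w_i+w_i'),\quad d_i=w_i'-w_i,\quad D_i=A_ix'-A_ix,\quad g_i=\langle A_ix,x\rangle,\quad g_i'=\langle A_ix',x'\rangle.$$

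We have $r'-r=\sum_i\big(\bar w_iD_i+\frac12d_i(A_ix+A_ix')\big)$, and therefore

$$\langle r'-r,x'-x\rangle=\sum_i\Big(\bar w_i\langle D_i,x'-x\rangle-\tfrac12d_i\langle D_i,x+x'\rangle+d_i(g_i'-g_i)\Big). \tag{2.4}$$

By (1.6), $\langle D_i,x'-x\rangle\ge\frac12\|D_i\|^2+\frac s2\|x'-x\|^2$. By Lemma 2.1, $\|x+x'\|\le6$. Moreover, $d_i^2\le4\bar w_i(\omega_i'-\omega_i)^2$, so that

$$\tfrac12\bar w_i\|D_i\|^2-3|d_i|\,\|D_i\|\ge-18(\omega_i'-\omega_i)^2.$$

Consequently,

$$\langle r'-r,x'-x\rangle\ge\frac s2\|x'-x\|^2-18\|\omega'-\omega\|^2+\sum_id_i(g_i'-g_i). \tag{2.5}$$

Sum (2.5) over the $1/h$ edges. The middle terms contribute $O(h)$. After summation by parts, the last terms contribute

$$-\sum_v\sum_i\langle A_ix_v,x_v\rangle\big(w_i(v+he)-2w_i(v)+w_i(v-he)\big).$$

This is also $O(h)$, because the scalar products are bounded by Lemma 2.1 and the second differences are $O(h^2)$. □

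A first consequence concerns the double net of [10]. The contraction principle bounds its length in $t$ only by $O(1/s)$.

**Proposition 2.3.** *Let $P,Q$ satisfy (1.3), let $f\equiv0$, and let $0<s\le1/2$. Then the curve $t\mapsto x_{t,s}$, $t\in[0,1]$, has length $\lesssim s^{-1/2}$. For each such $s$, there is a pair satisfying (1.3), on an infinite-dimensional space, for which the length is at least $s^{-1/2}/16$.*

*Proof.* Apply Lemma 2.2 to one cycle of step $h$, with $t=\sin^22\pi\theta$ and $r=0$. It gives $\mathcal E(x)\lesssim h/s$. By the Cauchy–Schwarz inequality, the inscribed polygon has length $\lesssim s^{-1/2}$. The curve is continuous, so the first assertion follows as $h\to0$.

For the second, put $\gamma=(1+2s)^{-1/2}$ and define, on the real Hilbert space $\mathbb R\oplus\ell^2(\mathbb N;\mathbb C)$,

$$P(p,y)=\big(0,\ \gamma(\sqrt s\,e^{\mathrm ip/\sqrt s},y_0,y_1,\dots)\big),\qquad Q=P+(\tfrac12,0).$$

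Both mappings are nonexpansive. The fixed point of $tQ+(1-t)P$ has $p=t/2$ and $\|y\|^2=1/2$, so (1.3) holds. The point $x_{t,s}$ has $p=(1-s)t/2$ and $y=e^{\mathrm ip/\sqrt s}y^*$, where $y^*$ is independent of $t$ and $\|y^*\|^2=(1-s)^2/(4-s)\ge1/16$. Thus $y$ turns through an angle of at least $1/(4\sqrt s)$ on a circle of radius at least $1/4$. □

**2.2. Viscosity steps with harmonic anchors.** We first treat one mapping. The next lemma says that a long computation forces a certain scalar product to be large. Lemma 2.2 will then bound a weighted sum of these scalar products.

**Lemma 2.4.** *Let $T:C\to C$ be nonexpansive with a fixed point, and put $A=I-T$. Given $a\in C$, $\rho>0$ and $0<\delta\le1$, a deterministic procedure returns $x\in C$ and $\lambda\ge0$ such that*

$$\|Ax\|\le(1+\delta)\rho,\qquad\langle Ax-z,a-x\rangle\ge\tfrac12\lambda\delta\rho^2\quad\text{whenever }\|z\|\le\rho. \tag{2.6}$$

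*It uses $\lesssim(1+\lambda)\log^2(2/\delta)$ evaluations of $T$.*

*Proof.* For $\lambda>0$, consider the viscosity step

$$y\longmapsto\frac{a+\lambda Ty}{1+\lambda}. \tag{2.7}$$

Let $y_\lambda$ be its fixed point, and put $u_\lambda=Ay_\lambda=(a-y_\lambda)/\lambda$ and $m(\lambda)=\|u_\lambda\|$. Monotonicity of $A$ and the Cauchy–Schwarz inequality give

$$\big(m(\lambda)-m(\mu)\big)\big(\lambda m(\lambda)-\mu m(\mu)\big)\le0.$$

Hence $m(\lambda)$ is nonincreasing and $\lambda m(\lambda)$ is nondecreasing. Since $A$ is $2$-Lipschitz, and $\|y_\lambda-p\|\le\|a-p\|$ for $p\in\operatorname{Fix}T$, we also have

$$\frac{\|Aa\|}{1+2\lambda}\le m(\lambda)\le\frac{2\|a-p\|}{\lambda}. \tag{2.8}$$

Set $\gamma=\delta/22$ and

$$F_\lambda(x)=Ax+\frac{x-a}\lambda=(Ax-u_\lambda)+\frac{x-y_\lambda}\lambda.$$

Call $x$ a *$\lambda$-point* if $\|F_\lambda(x)\|\le\gamma m(\lambda)$. The last two summands have a nonnegative scalar product, so a $\lambda$-point satisfies

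$$\|Ax-u_\lambda\|\le\gamma m(\lambda),\qquad\Big\|\frac{a-x}\lambda-u_\lambda\Big\|\le\gamma m(\lambda). \tag{2.9}$$

The step (2.7) moves $y$ by $-\frac\lambda{1+\lambda}F_\lambda(y)$. It therefore multiplies $\|F_\lambda\|$ by at most $\lambda/(1+\lambda)$. If $x$ is a $\mu$-point and $1/2\le\mu/\lambda\le2$, then $\|F_\lambda(x)\|\le6m(\mu)\le12m(\lambda)$. If $\lambda\le1$, then $\|F_\lambda(a)\|\le3m(\lambda)$. From either starting point, $\lceil(1+\lambda)\log(12/\gamma)\rceil$ steps produce a $\lambda$-point. We say that $\lambda$ is *accepted* if this point satisfies $\|Ax\|\le(1+\delta)\rho$, and *rejected* otherwise.

The procedure is as follows. If $\|Aa\|\le(1+\delta)\rho$, return $x=a$ and $\lambda=0$. Otherwise, test $\lambda=\gamma,2\gamma,4\gamma,\dots$ until a value is accepted, which happens by (2.8). If $\gamma$ itself is accepted, return it with its point. If not, bisect between the last two values until there are a rejected $\mu$ and an accepted $\lambda$ with $\mu<\lambda\le(1+\gamma)\mu$. Return this $\lambda$ with its point.

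Every tested value is at most $2\lambda$. There are $O(\log(2/\delta))$ bisections and $O(\log(2/\delta))$ doublings below $1$, and the costs of the remaining doublings grow geometrically. This proves the bound on the number of evaluations.

It remains to check the second inequality of (2.6) when $\lambda>0$. By (2.8) if $\lambda=\gamma$, and by the rejection of $\mu$ otherwise,

$$m:=m(\lambda)\ge\frac{(1+\delta)\rho}{(1+\gamma)^2}\ge(1-2\gamma)(1+\delta)\rho\ge\rho.$$

Using (2.9), we conclude that

$$\lambda^{-1}\langle Ax-z,a-x\rangle\ge(1-3\gamma)m^2-(1+\gamma)\rho m\ge(\delta-11\gamma)\rho m\ge\tfrac12\delta\rho^2.\qquad\square$$

We now choose the anchors. Let $n$ be a large integer, and set

$$s=4^{-n},\qquad V_j=(2^{-j}\mathbb Z/\mathbb Z)^k,\qquad V=V_{2n}. \tag{2.10}$$

Let $\mathcal E_j$ be the nearest-neighbor network on $V_j$ with unit weights. Its mass is $k2^{j(k-2)}$. Fix a network $\mathcal E$ on $V$, of mass $M$, that contains $\mathcal E_{2n}$.

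The points of $V_j\setminus V_{j-1}$ are said to have *level* $j$. Order $V\setminus V_n$ by increasing level, and arbitrarily within each level. For $v\in V\setminus V_n$, let $S_v$ consist of $V_n$ and the predecessors of $v$, and define

$$\hat f_v=(\operatorname{ext}_{S_v}f)(v),\qquad\psi_v=\operatorname{ext}_{S_v\cup\{v\}}\mathbf 1_{\{v\}}\ge0,\qquad c_v=\mathcal E(\psi_v)>0. \tag{2.11}$$

Unless otherwise indicated, sums and maxima over $v$ below run over $V\setminus V_n$.

**Lemma 2.5.** *Write $f^0=\operatorname{ext}_{V_n}f$. For all functions $f,g$ on $V$,*

$$f=f^0+\sum_v(f_v-\hat f_v)\psi_v,\qquad\mathcal E(f,g)=\mathcal E(f^0,g^0)+\sum_vc_v\langle f_v-\hat f_v,g_v-\hat g_v\rangle. \tag{2.12}$$

*For scalar $f$, one has $c_v(f_v-\hat f_v)=\mathcal E(f,\psi_v)$.*

*Proof.* The functions $\operatorname{ext}_{S_v\cup\{v\}}f-\operatorname{ext}_{S_v}f$ and $(f_v-\hat f_v)\psi_v$ agree on $S_v\cup\{v\}$ and are harmonic elsewhere, so they coincide. Summing over $v$ gives the expansion of $f$. The function $\psi_v$ vanishes on $V_n$, and on $S_u\cup\{u\}$ whenever $u$ precedes $v$. The expansion is therefore $\mathcal E$-orthogonal, which proves the other assertions. □

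**Proposition 2.6.** *Assume (1.3). Let the numbers $\delta_v>0$ satisfy $\sum_v\delta_v\psi_v\le1$ on $V$, and put $\ell_v=\log^2(4/\delta_v)$. Then a deterministic method finds points $x_v\in C$ with $\|A_vx_v\|\le s$ for all $v\in V$, using $N$ queries, where*

$$N\lesssim s^{-1-k/2}+\sum_v\ell_v+\frac M{s^2}\max_v\frac{\ell_v}{c_v\delta_v}. \tag{2.13}$$

*Proof.* Define thresholds by $\rho=\frac s2(1+\sum_v\delta_v\psi_v)$. Then $s/2\le\rho\le s$, and $\rho=s/2$ on $V_n$. Also $\delta_v\le1$, and Lemma 2.5 gives

$$\rho_v=\hat\rho_v+\tfrac s2\delta_v\ge(1+\tfrac12\delta_v)\hat\rho_v. \tag{2.14}$$

We construct points whose residuals $r_v=A_vx_v$ satisfy $\|r_v\|\le\rho_v$.

For $v\in V_n$, apply Lemma 2.4 to $A_v$ with $(a,\rho,\delta)=(0,s/4,1)$. Taking $z=0$ in (2.6) and using Lemma 2.1, we get $\lambda\le48/s$. Since $V_n$ has $s^{-k/2}$ points, this stage costs $\lesssim s^{-1-k/2}$ queries.

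Treat the other vertices in order. At $v$, apply Lemma 2.4 to $A_v$ with

$$(a,\rho,\delta)=(\hat x_v,\hat\rho_v,\delta_v/2), \tag{2.15}$$

and call the result $(x_v,\lambda_v)$. The anchor $\hat x_v$ is a convex combination of points already computed, so it lies in $C$ and costs no query. By (2.14), $\|r_v\|\le\rho_v$. By convexity and induction, $\|\hat r_v\|\le\hat\rho_v$. Thus (2.6) applies with $z=\hat r_v$ and gives

$$\langle r_v-\hat r_v,x_v-\hat x_v\rangle\le-\frac{s^2}{16}\delta_v\lambda_v. \tag{2.16}$$

In each coordinate direction, the multilinear interpolants of $x|_{V_n}$ and $r|_{V_n}$ have Lipschitz constants at most $6\cdot2^n$ and $s2^n$, respectively. Harmonic extensions minimize energy, so

$$\mathcal E(r^0,x^0)\le\mathcal E(r^0)^{1/2}\mathcal E(x^0)^{1/2}\le6s4^nM=6M.$$

Combining this with (2.12), (2.16) and Lemma 2.2, we obtain

$$\frac{s^2}{16}\sum_vc_v\delta_v\lambda_v\le6M-\mathcal E(r,x)\lesssim M. \tag{2.17}$$

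The second stage costs $\lesssim\sum_v(1+\lambda_v)\ell_v$ queries, and (2.13) follows. □

**2.3. Choice of the network.** The case $k=2$ needs the most care, because the effective resistance between distant points of a planar grid is large. We reduce it by reinforcing some horizontal lines.

Let $K=2^q$, with $q$ an integer, satisfy $n^2\le K<2n^2$, and take $n$ so large that $2q<n$. For $n<j\le2n-2q$, let $\mathcal F_j$ be the sum of the $2^j$ horizontal cycles of step $2^{-j}K^{-2}$ that pass through $V_j$. Its vertices lie in $V_{j+2q}$, and its mass is $K^{-2}$. The network

$$\mathcal E=\mathcal E_{2n}+K\sum_{n<j\le2n-2q}\mathcal F_j \tag{2.18}$$

therefore has mass at most $3$.

**Lemma 2.7.** *For $k=2$, the network (2.18), and $n<j\le2n$, one has*

$$\sum_{v\text{ of level }j}\frac{\psi_v}{c_v}\lesssim q^3\quad\text{on }V. \tag{2.19}$$

*Proof.* We first show that, with a number $R\lesssim q^2$,

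$$\sum_{v\in V_j}g(v)^2\le R\,\mathcal E(g)\quad\text{for every real function }g\text{ vanishing on }V_{j-1}. \tag{2.20}$$

Measure lengths in units of the mesh of $V$, so that $V_j$ has mesh $b=2^{2n-j}$. Let $\bar g_a(u)$ be the mean of $g$ on the square $u+\{0,\dots,a-1\}^2$. Let $D_a(u)$ be the sum of the squared differences of $g$ over the unit edges of this square. The discrete Poincaré inequality states that the mean of $|g-\bar g_a(u)|^2$ on the square is $\lesssim D_a(u)$. Hence the mean of $g$ on any quarter of the square differs from $\bar g_a(u)$ by $\lesssim D_a(u)^{1/2}$. Iterating, we get, for powers of two $a\le a'$,

$$|\bar g_a(u)-\bar g_{a'}(u)|^2\lesssim\log^2(a'/a)\,D_{a'}(u). \tag{2.21}$$

For $v\in V_j$, let $F(v)$ be the contribution to $\mathcal F_j(g)$ of the first $K$ edges to the right of $v$. Put $F(v)=0$ if $b<K^2$. We claim that

$$|g(v)-\bar g_b(v)|^2\lesssim q^2D_b(v)+KF(v). \tag{2.22}$$

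If $b<K^2$, this follows from (2.21). Otherwise, put $a=b/K^2$ and $v_i=v+(ia,0)$ for $0\le i<K$. Then $|g(v)-g(v_i)|^2\le KF(v)$. The squares of side $a$ at the points $v_i$ are disjoint, so (2.21) gives

$$\frac1K\sum_i|g(v_i)-\bar g_a(v_i)|^2\lesssim\frac{n^2}KD_b(v)\le D_b(v).$$

Together, these squares form the lowest $a$ rows of the square of side $Ka$ at $v$. By the Cauchy–Schwarz inequality on the vertical edges, any two row means of the latter square differ by at most $D_{Ka}(v)^{1/2}$. Thus

$$\Big|\frac1K\sum_i\bar g_a(v_i)-\bar g_{Ka}(v)\Big|^2\le D_b(v).$$

Applying (2.21) once more, from $Ka$ to $b$, proves (2.22).

The square of side $b$ at $v$ is a quarter of the square of side $2b$ at some $v'\in V_{j-1}$. Hence $|\bar g_b(v)-\bar g_b(v')|^2\lesssim D_{2b}(v')$. Apply (2.22) at $v$ and at $v'$, use $g(v')=0$, and sum over $v\in V_j$. Each edge is counted a bounded number of times, and (2.20) follows.

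Next, let $G$ be the unique function vanishing on $V_{j-1}$ such that

$$\mathcal E(G,g)=\sum_{u\in V_j}g(u)\quad\text{for every }g\text{ vanishing on }V_{j-1}. \tag{2.23}$$

The networks $\mathcal F_i$ with $i<j-2q$ have all their vertices in $V_{j-1}$ and play no part in (2.23). The other terms of (2.18) are invariant under translation by $V_{j-2q}$. By uniqueness, so is $G$.

For $\tau\ge0$, let $\nu(\tau)$ be the number of points of $V_j$ at which $G>\tau$, and put $g=(G-\tau)_+$. Since $\mathcal E(g)\le\mathcal E(G,g)$, relations (2.20) and (2.23) give $\sum_{V_j}g^2\le R\sum_{V_j}g$. Hence $\sum_{V_j}g^2\le R^2\nu(\tau)$, and so

$$\nu(\tau+2R)\le\nu(\tau)/4.$$

At $\tau=2R(2q+1)$ we therefore have $\nu(\tau)<4^{j-2q}$. By translation invariance, $\nu(\tau)$ is a multiple of $4^{j-2q}$, so it is zero. Thus $G\lesssim q^3$ on $V_j$. The same bound holds on $V$, because $G=\operatorname{ext}_{V_j}G$.

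Finally, expand $G$ by Lemma 2.5. The term $G^0$ and the coefficients of level below $j$ vanish, since $G=0$ on $V_{j-1}$. By (2.23), the coefficients of level above $j$ vanish as well, and the coefficient of a vertex $v$ of level $j$ is $c_v^{-1}\sum_{u\in V_j}\psi_v(u)\ge c_v^{-1}$. The left-hand side of (2.19) is therefore at most $G$. □

**Proposition 2.8.** *For large $n$, the network and the numbers $\delta_v$ can be chosen, independently of the mappings, so that the method of Proposition 2.6 satisfies*

$$N\lesssim s^{-3/2}\quad(k=1),\qquad N\lesssim s^{-2}n(\log n)^5\quad(k=2),\qquad N\lesssim s^{-k}\quad(k\ge3). \tag{2.24}$$

*Proof.* For $k=1$, take $\mathcal E=\mathcal E_{2n}$, so that $M=s$. If $v$ has level $j$, then $\psi_v$ is the hat function on $[v-2^{-j},v+2^{-j}]$, and $c_v=2^{j+1}s$. The hat functions of one level have sum at most $1$. We may therefore take $\delta_v=\frac12(j-n)^{-2}$. Then $\sum_v\ell_v\lesssim s^{-1}\log^2n$ and $\ell_v/(c_v\delta_v)\lesssim(2^ns)^{-1}=s^{-1/2}$. Inequality (2.13) gives $N\lesssim s^{-3/2}$.

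For $k=2$, take the network (2.18). By Lemma 2.7, we may take $\delta_v=\kappa/(nq^3c_v)$ with a small constant $\kappa>0$. Since $c_v\le\mathcal E(\mathbf 1_{\{v\}})\le4+2nK$, we have $\ell_v\lesssim q^2$. Inequality (2.13) gives $N\lesssim s^{-2}nq^5$.

For $k\ge3$, take

$$\mathcal E=\sum_{j=n+1}^{2n}\beta_j\mathcal E_j,\qquad\beta_j=2^{(2n-j)/2}.$$

Its mass is $M\lesssim s^{2-k}$. A vertex $v$ of level $j$ is joined to $V_{j-1}$ by a path of at most $k$ edges of $\mathcal E_j$, along which $\psi_v$ passes from $1$ to $0$. Hence $c_v\ge\beta_j/k$.

The total weight at a vertex of level $j$ is $2k\sum_{i\ge j}\beta_i\le7k\beta_j$. From such a vertex, the random walk therefore enters $V_{j-1}$ within $k$ steps with probability at least $(7k)^{-k}$. From any starting point, its expected number of visits to level $j$ before it enters $V_{j-1}$ is thus at most $k(7k)^k$. Now $\psi_v(u)$ is the probability that the walk from $u$ reaches $v$ before $S_v\supset V_{j-1}$. It follows that $\sum_{v\text{ of level }j}\psi_v\le k(7k)^k$.

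We may consequently take $\delta_v=\kappa(2n-j+1)^{-2}$, with a small $\kappa>0$ depending on $k$. Then $\sum_v\ell_v\lesssim s^{-k}$ and $\ell_v/(c_v\delta_v)\lesssim1$. Inequality (2.13) gives $N\lesssim s^{-k}$. □

For two mappings, the method is particularly simple: the anchor at a new parameter is the midpoint of the points already found at its two neighbors.

**2.4. Optimality among all methods.** One query may carry information about many weights, so lower bounds for single weights cannot simply be added. The next lemma measures the progress on all weights by one trace. We write $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm.

**Lemma 2.9.** *Let $E$ and $W$ be subspaces of $\mathbb R^d$, with orthogonal projections $\pi_E$ and $\pi_W$. Let $O$ be an orthogonal transformation, and put $U=(I-\pi_E)O$ and $B=\pi_WU|_W$. Assume that $I-B$ is invertible on $W$, and set $\tau=2\operatorname{tr}(I-B)^{-1}-\dim W$. Then $\tau\ge0$, and there is a linear mapping $\Sigma:\mathbb R^d\to E$ such that*

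$$\|\Sigma\|_{\mathrm{HS}}^2\le\dim E+\tau,\qquad\|\Sigma(b+Uy-y)-b\|\le\sqrt\tau\,\|\pi_EOy\|\quad\forall b\in E,\ y\in W. \tag{2.25}$$

*Proof.* Define $Y=\pi_E(I-B^*)^{-1}:W\to E$. For $y\in W$, we have $\|B^*y\|\le\|(I-\pi_E)y\|$, and hence $\|\pi_Ey\|^2\le\langle(I-BB^*)y,y\rangle$. Therefore

$$Y^*Y\le(I-B)^{-1}(I-BB^*)(I-B^*)^{-1}=(I-B)^{-1}+(I-B^*)^{-1}-I.$$

Taking traces gives $\|Y\|_{\mathrm{HS}}^2\le\tau$.

Put $\Sigma=\pi_E+Y\pi_WU^*$. The first summand vanishes on $E^\perp$ and the second on $E$. This gives the norm bound, and also $\Sigma b=b$ for $b\in E$. For $y\in W$,

$$\Sigma y=\pi_Ey+YB^*y=Yy,\qquad\Sigma Uy=Y\pi_WU^*Uy=Yy-Y\pi_WO^*\pi_EOy.$$

Subtracting proves the second inequality. □

We can now state the main theorem, with $\Gamma_k$ as in (1.5).

**Theorem 2.10.** *Fix $k\ge1$, and let $\varepsilon>0$ be sufficiently small in terms of $k$.*

(i) *In every real Hilbert space and for every closed convex set $C$, a deterministic method solves (1.4) for all nonexpansive families satisfying (1.3). It uses $\lesssim\Gamma_k(\varepsilon)$ queries if $k\ne2$, and $\lesssim\Gamma_2(\varepsilon)(\log\log(1/\varepsilon))^5$ queries if $k=2$.*

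(ii) *Let $C=\mathcal H$, with $\dim\mathcal H$ infinite or sufficiently large in terms of $k$ and $\varepsilon$. Suppose that a possibly randomized method makes at most $N$ queries and, for each nonexpansive family satisfying (1.3), solves (1.4) with probability at least $1/2$. Then $N\gtrsim\Gamma_k(\varepsilon)$. This remains true if the mappings $P_i$ are required to differ from one another by constant vectors.*

*Proof.* (i) Compute the points $x_v$ by Propositions 2.6 and 2.8. Each $w\in\Delta_k$ lies within $O(s)$ of $w(v)$ for some $v\in V$, and we put $x(w)=x_v$. By (2.2), the residual is $O(s)$. It is at most $\varepsilon$ for a suitable $s=4^{-n}$ comparable to $\varepsilon$, and (2.24) gives the result.

(ii) A dilation changes $\varepsilon$ only by a constant factor, so we may use families whose fixed points have norm at most $\sqrt2$.

*The family.* Let $\kappa>0$ be a small constant depending on $k$, and set

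$$l=\lfloor\kappa/\varepsilon\rfloor,\quad\Lambda=\{0,\dots,l-1\}^k,\quad m=l^k,\quad\mu_\xi=(2\pi k|\xi|)^2+\frac1\varepsilon,\quad Z=\sum_{\xi\in\Lambda}\frac1{\mu_\xi}. \tag{2.26}$$

For small $\kappa$ and $\varepsilon$,

$$Z\ge\frac{m\varepsilon^2}{4\pi^2k^3\kappa^2+\varepsilon}\ge512\,m\varepsilon^2. \tag{2.27}$$

We shall prove that $N\ge Z/(256\varepsilon^2)$. We may assume that $N\le Z/\varepsilon^2$, so that the dimension $d$ chosen below depends only on $k$ and $\varepsilon$.

Regard $E=\mathbb C^\Lambda$ as a real subspace of $\mathbb R^d$ of dimension $2m$. For $p\in\mathbb R^k$, define two vectors of $E$ by

$$\chi(p)_\xi=e^{2\pi\mathrm ik\,\xi\cdot p},\qquad b(p)_\xi=\frac{\chi(p)_\xi}{\mu_\xi\sqrt Z}.$$

Since $\sum_\xi\mu_\xi|b(p)_\xi|^2=1$, the mapping $b$ is $1$-Lipschitz and $\|b(p)\|^2\le\varepsilon$. Moreover,

$$\langle b(p),\chi(p)\rangle=\sqrt Z,\qquad\|\chi(p)\|=\sqrt m. \tag{2.28}$$

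Let $O$ be a random orthogonal transformation of $\mathbb R^d$ with Haar distribution, independent of the seed. Put $U=(I-\pi_E)O$ and $\gamma=(1+\varepsilon)^{-1/2}$. On $\mathcal H=\mathbb R^k\oplus\mathbb R^d\oplus\mathcal H'$, define

$$P_i(p,y,y')=\big(e_i,\ \gamma(Uy+b(p)),\ 0\big), \tag{2.29}$$

where $e_0=0$ and $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. The ranges of $U$ and $b$ are orthogonal, so each $P_i$ is nonexpansive. Since $\gamma<1$, the mapping $P_w$ has a unique fixed point. It satisfies $p=(w_1,\dots,w_k)$ and $(1+\varepsilon)\|y\|^2\le\|y\|^2+\varepsilon$. Hence $\|y\|\le1$, and the fixed point has norm at most $\sqrt2$.

*What a correct output provides.* Consider the $m$ weights for which $p=(w_1,\dots,w_k)$ belongs to the grid $\Lambda/(kl)$. Let $y_p$ be the $\mathbb R^d$-component of the output at such a weight. If the output is correct, its first component is within $\varepsilon$ of $p$, and therefore

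$$\|y_p-\gamma(Uy_p+b(p))\|\le2\varepsilon.$$

Since $\varepsilon/4\le1-\gamma\le\varepsilon/2$, comparison with the exact fixed point gives $\|y_p\|\le9$. It follows that

$$z_p:=b(p)+Uy_p-y_p\quad\text{satisfies}\quad\|z_p\|\le7\varepsilon. \tag{2.30}$$

*What the queries reveal.* Treat these $m$ outputs as additional queries. We may suppose that there are exactly $\nu=N+m$ queries in all. Choose orthonormal vectors $g_1,\dots,g_\nu$ successively, so that the $\mathbb R^d$-component of the $i$th query lies in $\operatorname{span}(g_1,\dots,g_i)$. If no new direction is needed, choose $g_i$ by a fixed rule. The first $i$ answers are determined by the seed and by $Og_1,\dots,Og_i$.

Condition on the seed and on $Og_1,\dots,Og_{i-1}$. Then $g_1,\dots,g_i$ are determined. By invariance of Haar measure, $Og_i$ is uniform on the unit sphere of $\{Og_1,\dots,Og_{i-1}\}^\perp$. Its projection onto $E+\operatorname{span}(g_1,\dots,g_i)$ thus has mean square at most $(2m+\nu)/(d-\nu)$. Given $\eta>0$, we can therefore choose $d$ so large that, with probability greater than $1/2$, all $\nu$ of these projections have norm at most $\eta$. Fix an outcome for which this holds and the output is correct.

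Let $W=\operatorname{span}(g_1,\dots,g_\nu)$ and $B=\pi_WU|_W$. The entries $\langle Bg_i,g_j\rangle$ have modulus at most $1$, and at most $2\eta$ when $j\le i$. The strictly triangular matrices with entries in $[-1,1]$ form a compact set, on which $I-B$ is invertible and $\operatorname{tr}(I-B)^{-1}=\nu$. Hence, if $\eta$ is small enough in terms of $\nu$, Lemma 2.9 applies with $\tau\le2\nu$. Furthermore, $y_p\in W$ and $\|\pi_EOy_p\|\le9\eta\sqrt\nu$. If also $9\sqrt2\,\nu\eta\le\varepsilon$, we obtain

$$\|\Sigma\|_{\mathrm{HS}}^2\le2m+2\nu,\qquad\|\Sigma z_p-b(p)\|\le\varepsilon\quad\forall p\in\Lambda/(kl). \tag{2.31}$$

*The count.* By orthogonality of characters, the mean of $\langle\chi(p),u\rangle^2$ over the grid is at most $\|u\|^2$ for every $u\in E$. Apply this to the images under $\Sigma$ of an orthonormal basis, and sum. It follows that some grid point $p$ satisfies $\|\Sigma^*\chi(p)\|\le\|\Sigma\|_{\mathrm{HS}}$. For this $p$, relations (2.28), (2.30) and (2.31) give

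$$\sqrt Z\le\langle z_p,\Sigma^*\chi(p)\rangle+\varepsilon\sqrt m\le8\varepsilon\sqrt{2m+2\nu}.$$

Thus $Z\le128\varepsilon^2(N+2m)$, and (2.27) yields $N\ge Z/(256\varepsilon^2)$.

It remains to estimate $Z$. For $k=1$, the terms with $\xi\le\varepsilon^{-1/2}$ give $Z\gtrsim\varepsilon^{1/2}$. For $k=2$, the terms with $\varepsilon^{-1/2}\le|\xi|<l$ give $Z\gtrsim\log(1/\varepsilon)$. For $k\ge3$, (2.27) gives $Z\gtrsim\varepsilon^{2-k}$. In each case, $Z/\varepsilon^2\gtrsim\Gamma_k(\varepsilon)$. □

We close with three applications of part (i). Condition (1.3) is assumed in each.

*Example 2.11 (hierarchical fixed points).* Let $k=1$, $P_0=P$ and $P_1=Q$. After $O(\varepsilon^{-3/2})$ queries, we have for every $t\in(0,1]$ a point $x=x(t)$ such that

$$\|x-Px\|\le\varepsilon+10t,\qquad\langle x-Qx,x-z\rangle\le\frac\varepsilon t\|x-z\|\quad\forall z\in\operatorname{Fix}P. \tag{2.32}$$

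The first inequality follows from Lemma 2.1, and the second from $\langle x-Px,x-z\rangle\ge0$. A single run thus provides this whole range of compromises between the constraint and the criterion in (1.1).

*Example 2.12 (monotone inclusions).* Let $P_i=(I+B_i)^{-1}$, where $B_0,\dots,B_k$ are maximal monotone operators. Then $I-P_w$ is the weighted sum of their Yosida approximations of parameter $1$. The method finds a zero of every such sum up to a residual $\varepsilon$.

*Example 2.13 (convex programming with several objectives).* Let $P_i=I-\nabla\varphi_i$, where each $\varphi_i$ is convex with a $1$-Lipschitz gradient. The method gives $\|\sum_iw_i\nabla\varphi_i(x(w))\|\le\varepsilon$ for every $w$, without strong convexity. We do not claim that part (ii) holds within the subclasses of Examples 2.12 and 2.13.

**Conclusion.** Under (1.3), viscosity steps with harmonic anchors compute approximate fixed points of all convex combinations with an optimal dimension-free number of queries, up to a constant, for every fixed $k\ne2$. This includes the approximating curve of the hierarchical problem, whose cost is of order $\varepsilon^{-3/2}$. For $k=2$, the powers of $\varepsilon$ and of $\log(1/\varepsilon)$ are determined, and it remains open whether the factor $(\log\log(1/\varepsilon))^5$ can be removed.
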